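# Event-Triggered Resilient Filtering for 2-D Systems with Asynchronous Delays and Bit Flips: A Short Proof of a Corrected Covariance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of a corrected form of the filter design theorem of Chen and Wang for event-triggered two-dimensional systems with asynchronous delays and random bit flips. The random sources are assumed independent, and the held measurement is assumed to lie in the quantizer range and to be encoded afresh at each site. A gain-free block-diagonal inequality reduces the update to a Kalman update, and one comparison lemma then yields the covariance bound, its minimality and its monotonicity. The original recursions and gains are obtained for all tuning scalars under the two premises of the original proof: a bound on the second moment of the triggering error, and orthogonality of the prediction to the current noises. Two examples show that the printed triggering bound makes the theorem false and that the orthogonality cannot simply be dropped. A valid triggering bound is supplied. The filtering error bound is also proved without the orthogonality, after the triggering and coding terms are multiplied by an explicit constant.

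**Index Terms**—Two-dimensional system, event-triggered mechanism, binary encoding, resilient filter, covariance bound.

## I. Introduction

Two-dimensional (2-D) systems describe signals that evolve in two independent directions, and the Fornasini–Marchesini model [1] is a standard state-space form for them. When such a system is observed through a network, the exact error covariance of a filter is rarely computable. One therefore constructs a recursive upper bound and minimizes it over the gains. In [2], this was done for dynamic quantization and random sensor failures.

Event-triggered mechanisms (ETMs) save bandwidth by refreshing a measurement only when it has changed enough. In [3], the threshold was made to depend on an internal dynamic variable. Binary encoding-decoding schemes (EDSs) add rounding errors and bit flips, whose effect on estimation in one dimension was studied in [4]. Delays are a further difficulty. In [5], delayed 2-D observations were regrouped according to the state that they measure.

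In [6], Chen and Wang combined these features with random gain perturbations. Their main result [6, Theorem 1] gives the gains that minimize a recursive bound on the filtering error covariance. Its proof, the only one known to us, is preceded by eight lemmas and expands the covariance with the perturbed gain inside every cross term. It also uses two premises that do not follow from the model, and the theorem is false as printed (Example 1).

Three questions arise: 1) Can the cross terms be handled before the gain enters? 2) Can one induction serve the whole argument? 3) What remains true without the two premises? The contributions, all under Assumption 1 below, are as follows. *1) The recursions and gains of [6] are derived by a short argument, with unchanged constants, from a valid triggering bound and the orthogonality used in [6]. 2) The same comparison shows that the bound is minimal over all deterministic gain fields and monotone in the triggering bound. 3) An explicit triggering bound is given, and the orthogonality is removed from the filtering error bound at the cost of an explicit factor on the triggering and coding terms.*

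The tools have precedents. Dominating a joint covariance by a block-diagonal matrix is the idea of covariance intersection and its variants [7]–[9]. Comparison of monotone matrix recursions appears in [10]. Proving monotonicity by inserting a suboptimal gain appears in [11] and in [6, Theorem 2]. Comparison with a filter that receives every measurement is the emulation idea of [12]. No result of these papers is assumed below.

## II. Problem Formulation

### A. System description

*Notations:* For random vectors, $\langle u\rangle=\mathcal E\{uu^{\mathrm T}\}$, and $u\perp u'$ means $\mathcal E\{uu'^{\mathrm T}\}=0$. Symmetric matrices are compared in the semidefinite order. A site $z=(l,k)\in[0,\wp]^2$ has *level* $l+k$. It is a boundary site if $lk=0$. Otherwise it is interior, with predecessors $z_1=(l,k-1)$ and $z_2=(l-1,k)$. Sums over $\iota$ run over $\{1,2\}$, and the argument $z$ is often omitted. For $b>0$, Young's inequality $2tt'\le bt^2+b^{-1}t'^2$ gives

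$$\langle u+u'\rangle\le(1+b)\langle u\rangle+(1+b^{-1})\langle u'\rangle.\tag{1}$$

At interior sites the state $x(z)\in\mathbb R^n$ obeys

$$x=f[x]+\omega,\qquad f[x](z)=\sum_\iota f_\iota(z_\iota,x(z_\iota)),\qquad \omega(z)=\sum_\iota B_\iota(z_\iota)w(z_\iota),\tag{2}$$

where $f_\iota(z,0)=0$ and

$$\|f_\iota(z,u)-f_\iota(z,u')-A_\iota(z)(u-u')\|\le a_\iota(z)\|u-u'\|.\tag{3}$$

Channel $s\in[0,N]$ measures

$$y_{(s)}(z)=C_{(s)}(z)x(z-d_s)+v_{(s)}(z)\in\mathbb R^m .$$

The delays $d_s=(\imath_s,\jmath_s)$ are nondecreasing in both coordinates, $d_0=(0,0)$, and a state with a negative index is zero. The noises $w$ and $v_{(s)}$ have zero mean and covariances $Q$ and $R_{(s)}$.

**Assumption 1.** The boundary data (taken as a whole), the vectors $w(z)$ and $v_{(s)}(z)$, and the rounding variables, bit flips and perturbation vectors $\beta(z)$ introduced below are square integrable and mutually independent.

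*Remark 1.* The noises are called uncorrelated in [6], but the proofs of Lemmas 7 and 8 there treat them as independent of nonlinear functions of other sources. Assumption 1 records this usage and holds throughout.

In particular, $W(z):=\langle\omega(z)\rangle=\sum_\iota(B_\iota QB_\iota^{\mathrm T})(z_\iota)$. A state involves $w$ only at lower levels, so $\omega(z)$ is independent of all states whose level is below that of $z$.

### B. Dynamic event-triggered mechanisms

Consider one component $y$ of one channel, with held value $\check y$ and its own positive parameters $\sigma,\rho,\varsigma,\alpha_1,\alpha_2$. Put

$$e=y-\check y,\qquad h=\sigma y^2-\rho e^2,\qquad \xi(z)=\sum_\iota\big(\alpha_\iota\xi(z_\iota)+h(z_\iota)\big),\tag{4}$$

with $\xi=\xi^0\ge0$ on the boundary. The sites are scanned in lexicographic order, starting with a refresh at $(0,0)$. If the old held value gives $\varsigma h+\xi\le0$ for some component, then all held values are refreshed, and (4) is evaluated with the new ones. Thus at every site either $e=0$ or $\varsigma h+\xi>0$.

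### C. Encoding-decoding schemes

Each channel has a range $[-Z,Z]$, assumed as in [6] to contain $\check y$. It also has a word length $L$ and a crossover probability $\varrho$. Let $\Delta=2Z/(2^L-1)$. A word $(q_1,\dots,q_L)\in\{0,1\}^L$ represents the grid point $-Z+\sum_\nu q_\nu2^{\nu-1}\Delta$.

At each site, $\check y$ is rounded to an adjacent grid point, using a fresh uniform variable. If it lies a fraction $p$ of the way from the lower point to the upper one, it is rounded up with probability $p$. Each bit is then flipped with probability $\varrho$, and the receiver outputs the grid point of the received word.

## III. Preliminaries

### A. Comparison and prediction

The following lemma replaces the separate inductions of [6].

**Lemma 1.** Let $M,M'$ be fields of positive semidefinite matrices on a rectangle $[0,i]\times[0,j]$. Let $(\mathcal TM)(z)$ be a nondecreasing function of $M(z_1)$ and $M(z_2)$. If $M\le M'$ on the boundary, and $M\le\mathcal TM$ and $M'=\mathcal TM'$ in the interior, then $M\le M'$ everywhere.

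*Proof.* By induction on the level, $M(z)\le(\mathcal TM)(z)\le(\mathcal TM')(z)=M'(z)$. ∎

For $b,b'>0$, define the linear, nondecreasing map

$$(\mathcal A_{b,b'}M)(z)=(1+b)\Phi_1(z_1)+(1+b^{-1})\Phi_2(z_2),$$

$$\Phi_\iota=(1+b')a_\iota^2\operatorname{tr}(M)I+(1+b'^{-1})A_\iota MA_\iota^{\mathrm T}.$$

Given $\check a_1,\check a_2>0$, let $\bar X=\mathcal A_{\check a_1,\check a_2}\bar X+W$, with $\bar X=\langle x\rangle$ on the boundary.

**Lemma 2.** Square-integrable fields $u,u'$ satisfy $\langle f[u]-f[u']\rangle\le\mathcal A_{b,b'}\langle u-u'\rangle$. Consequently, $\langle x\rangle\le\bar X$.

*Proof.* By (3), the $\iota$-th difference equals $\phi+A_\iota(u-u')$ with $\phi\phi^{\mathrm T}\le a_\iota^2\|u-u'\|^2I$. Apply (1) with $b'$ to each difference and with $b$ to their sum. Taking $u=x$, $u'=0$ and using $f[x]\perp\omega$ gives $\langle x\rangle\le\mathcal A_{\check a_1,\check a_2}\langle x\rangle+W$. Now apply Lemma 1. ∎

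### B. The internal dynamic variable

For a component of channel $s$, let $\bar y^2(z)$ be the corresponding diagonal entry of $C_{(s)}(z)\bar X(z-d_s)C_{(s)}^{\mathrm T}(z)+R_{(s)}(z)$, with $\bar X=0$ at negative indices. Lemma 2 gives $\mathcal E\{y^2\}\le\bar y^2$. Define $\bar\xi(z)=\sum_\iota(\alpha_\iota\bar\xi(z_\iota)+\sigma\bar y^2(z_\iota))$, with $\bar\xi=\xi^0$ on the boundary.

**Lemma 3.** At every site, $\mathcal E\{e^2\}\le\bar e^2:=(\sigma\bar y^2+\bar\xi/\varsigma)/\rho$.

*Proof.* Put $\xi^+=\max\{\xi,0\}$. By (4), $\xi^+(z)\le\sum_\iota(\alpha_\iota\xi^+(z_\iota)+\sigma y^2(z_\iota))$, so Lemma 1 gives $\mathcal E\{\xi^+\}\le\bar\xi$. Since $e=0$ or $\varsigma h+\xi>0$, we have $\rho e^2\le\sigma y^2+\xi^+/\varsigma$. Take expectations. ∎

### C. Effects of binary encoding and decoding

**Lemma 4.** Given $\check y$, the decoded value has mean $(1-2\varrho)\check y$ and variance at most

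$$\tfrac14(1-2\varrho)^2\Delta^2+\tfrac13\varrho(1-\varrho)(4^L-1)\Delta^2>0.\tag{5}$$

*Proof.* The rounded value has mean $\check y$ and variance $p(1-p)\Delta^2\le\Delta^2/4$. Write it as $\sum_\nu(2q_\nu-1)2^{\nu-2}\Delta$. The channel multiplies the summands by independent signs with mean $1-2\varrho$ and variance $4\varrho(1-\varrho)$. This gives the stated mean, and the law of total variance gives (5). ∎

### D. Reconstruction of the measurements

Fix the current horizon $(i,j)$ and work on $[0,i]\times[0,j]$. Channel $s$ is available for $x(z)$ when $z+d_s\le(i,j)$ coordinatewise. Let $Y(z)$ stack the decoded outputs of the available channels, each taken at $z+d_s$, and let $m_z$ be its dimension.

From now on, $C,v,e$ denote the corresponding stacks, and $R=\langle v\rangle$. Let $\varrho$ and $V$ be the diagonal matrices of the crossover probabilities and of the numbers (5), and put $\Lambda=I-2\varrho$. Define the coding noise $\zeta$ by

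$$Y=\Lambda(Cx+v-e)+\zeta.\tag{6}$$

Condition on every random source except the rounding variables and flips of the stack at $z$. This fixes $x,v,e$ and all other stacks. By Lemma 4, the entries of $\zeta(z)$ are then independent and centred. Hence $\langle\zeta\rangle\le V$, and $\zeta(z)$ is orthogonal to every square-integrable vector fixed by this conditioning.

Call a deterministic field $\delta$ *admissible* if $\langle e\rangle\le\delta$. The Cauchy–Schwarz inequality gives $ee^{\mathrm T}\le m_z\operatorname{diag}_\gamma\{e_\gamma^2\}$, where $\gamma$ runs over the entries of the stack. By Lemma 3, an explicit admissible field is therefore

$$\delta=m_z\operatorname{diag}_\gamma\{\bar e_\gamma^2\}.\tag{7}$$

## IV. Main Results

### A. Filter development

The filter of [6] is

$$\hat x_p=f[\hat x_u],\qquad \hat x_u=\hat x_p+G(Y-C\hat x_p),\qquad G=K+\sum_\nu\beta_\nu H_\nu,\tag{8}$$

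with $\hat x_u=\mathcal E\{x\}$ on the boundary. The gains $K(z)$ are deterministic and the matrices $H_\nu(z)$ are known. The vector $\beta(z)$ has centred, uncorrelated entries with variances $\check\beta_\nu(z)$.

*Remark 2.* Step $\tau$ of the $(N+1)$-step filter in [6] is (8) on the region $\mathcal S_{\tau-1}$ where exactly the channels $0,\dots,N+1-\tau$ are available. Each step inherits its interface values from the preceding one, so the steps form a single recursion.

Put $\tilde x_p=x-\hat x_p$, $\tilde x_u=x-\hat x_u$, $P_p=\langle\tilde x_p\rangle$ and $P_u=\langle\tilde x_u\rangle$. By (2), (6) and (8),

$$\tilde x_p=f[x]-f[\hat x_u]+\omega,\qquad \tilde x_u=(I-GC)\tilde x_p-G\eta,\tag{9}$$

where $\eta=-2\varrho Cx-\Lambda e+\Lambda v+\zeta$.

The proof of [6, Lemma 8] has two premises. One is $\langle e\rangle\le\delta$. The other is that, at every interior site,

$$\hat x_p(z)\perp\omega(z),\qquad \hat x_p(z)\perp v(z).\tag{O}$$

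Both are used in Theorem 1, and (O) is removed in Theorem 3.

### B. Design of the estimation gains

Fix any $b_1,\dots,b_6>0$, written $\check b_1,\dots,\check b_6$ in [6]. Put $\mathcal A=\mathcal A_{b_1,b_2}$ and

$$c_p=1+b_3+b_4,\quad c_x=1+b_3^{-1}+b_5,\quad c_e=1+b_4^{-1}+b_5^{-1}+b_6,\quad c_v=1+b_6^{-1},$$

$$\Theta=4c_x\varrho C\bar XC^{\mathrm T}\varrho+c_v\Lambda R\Lambda+c_e\Lambda\delta\Lambda+V.\tag{10}$$

The Kalman update with perturbed gain is

$$\mathcal U_K(S,D)=\mathcal E\{(I-GC)S(I-GC)^{\mathrm T}+GDG^{\mathrm T}\}.$$

It is linear and nondecreasing in $(S,D)$. For a gain field $K$, define

$$\Xi_p^K=\mathcal A\,\Xi_u^K+W,\qquad \Xi_u^K=\mathcal U_K(c_p\Xi_p^K,\Theta),\tag{11}$$

with $\Xi_u^K=P_u$ on the boundary. By the expansion (15) below, these are the recursions of [6, Lemma 8].

**Theorem 1.** Let Assumption 1 hold and let $\delta$ be admissible.

(a) For every gain field for which (O) holds, $P_p\le\Xi_p^K$ and $P_u\le\Xi_u^K$.

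(b) Choose the gains recursively by

$$K^*=c_p\Xi_p^*C^{\mathrm T}F^{-1},\qquad F=c_pC\Xi_p^*C^{\mathrm T}+\Theta,\tag{12}$$

where $\Xi^*=\Xi^{K^*}$. Then

$$\Xi_u^*=c_p\Xi_p^*-K^*FK^{*\mathrm T}+\sum_\nu\check\beta_\nu H_\nu FH_\nu^{\mathrm T},\tag{13}$$

and $\Xi_u^*\le\Xi_u^K$ at every site for every gain field $K$.

*Proof.* (a) We first show the gain-free inequality

$$\big\langle\operatorname{col}\{\tilde x_p,\eta\}\big\rangle\le\operatorname{diag}\{c_pP_p,\Theta\}.\tag{14}$$

A linear functional of $\operatorname{col}\{\tilde x_p,\eta\}$ is a sum of five scalars $t_p+t_x+t_e+t_v+t_\zeta$, coming from $\tilde x_p$ and the four terms of $\eta$. By Section III-D, $t_\zeta$ is orthogonal to the others. By Assumption 1 and (O), $t_v$ is orthogonal to $t_x$ and $t_p$. The only remaining products are $t_pt_x$, $t_pt_e$, $t_xt_e$ and $t_et_v$. Young's inequality with $b_3,b_4,b_5,b_6$, in this order, bounds the mean square of the sum by

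$$\mathcal E\{c_pt_p^2+c_xt_x^2+c_et_e^2+c_vt_v^2+t_\zeta^2\}.$$

Since $\langle x\rangle\le\bar X$, $\langle e\rangle\le\delta$ and $\langle\zeta\rangle\le V$, this proves (14).

The matrix $G(z)$ is independent of $(\tilde x_p(z),\eta(z))$. Conditioning on it in (9) and using (14) gives $P_u\le\mathcal U_K(c_pP_p,\Theta)$. Moreover, $\omega$ is orthogonal to $f[x]$ and, by (O), to $f[\hat x_u]$. Thus Lemma 2 gives $P_p\le\mathcal AP_u+W$. Therefore $P_u\le\mathcal T_KP_u$, where

$$\mathcal T_KM=\mathcal U_K\big(c_p(\mathcal AM+W),\Theta\big).$$

As $\Xi_u^K=\mathcal T_K\Xi_u^K$, Lemma 1 yields $P_u\le\Xi_u^K$, and hence $P_p\le\Xi_p^K$.

(b) Put $S=c_p\Xi_p^*$. The matrix $F$ is invertible because $F\ge V>0$. For any $K$,

$$\mathcal U_K(S,\Theta)=S-KCS-SC^{\mathrm T}K^{\mathrm T}+KFK^{\mathrm T}+\sum_\nu\check\beta_\nu H_\nu FH_\nu^{\mathrm T}.\tag{15}$$

This equals the right side of (13) plus $(K-K^*)F(K-K^*)^{\mathrm T}$. Hence (13) holds, and $\Xi_u^*\le\mathcal T_K\Xi_u^*$ for every $K$. Lemma 1 gives $\Xi_u^*\le\Xi_u^K$. ∎

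*Remark 3.* On $\mathcal S_{\tau-1}$, formulas (12) and (13) are exactly Step $\tau$ of [6, Theorem 1]. The proof keeps from [6] the Young inequalities that produce the tuning scalars, and the completion of the square. Inequality (14) replaces the five gain-dependent blocks of cross terms. Passing to $\xi^+$ removes the proof that $\xi\ge0$, its parameter restrictions, and the auxiliary variable restarted at each trigger. No equivalence of measurement spaces and no treatment of separate regions is needed.

### C. Monotonicity in the triggering parameters

**Theorem 2.** If $0\le\delta\le\delta'$ at all sites, then the corresponding solutions of (11)–(13) satisfy $\Xi_u^*\le\Xi_u^{*\prime}$ at all sites. With the choice (7), $\Xi_u^*$ is nondecreasing in each $\sigma$ and nonincreasing in each $\rho$ and $\varsigma$.

*Proof.* Let $K'$ be the optimal gain field for $\delta'$, and let $\mathcal T'$ be formed with $\delta'$. As in the proof of Theorem 1(b), $\Xi_u^*\le\mathcal T_{K'}\Xi_u^*\le\mathcal T'_{K'}\Xi_u^*$. Apply Lemma 1. The second claim follows from the formula for $\bar e^2$. ∎

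*Remark 4.* This recovers [6, Theorem 2] on all regions. The inequality for $\varsigma$ printed there must be reversed, since the triggering bound decreases with $\varsigma$.

### D. Removal of the orthogonality condition

Condition (O) does not follow from the ETM. The value held at $(l,k-1)$ may have been sampled at $(l-1,k+1)$, where the state already contains the noise $w(l-1,k)$ that enters $\omega(l,k)$. The next theorem allows for this dependence.

**Theorem 3.** Let Assumption 1 hold, let $\delta$ be admissible, and let $\lambda\ge\max\{c_p/b_4,\ c_x/b_5,\ 1+b_6\}$. In (11) and (12), replace $\Theta$ by

$$\Theta_\lambda=4c_x\varrho C\bar XC^{\mathrm T}\varrho+c_v\Lambda R\Lambda+\lambda(c_e\Lambda\delta\Lambda+V).$$

Then $P_u\le\Xi_u^K$ for every gain field, whether or not (O) holds. Theorems 1(b) and 2 remain valid.

*Proof.* The proofs of Theorems 1(b) and 2 apply unchanged. Put $\mu=\lambda/(\lambda-1)$. The condition on $\lambda$ says that

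$$\mu(1+b_3)\le c_p,\qquad \mu(1+b_3^{-1})\le c_x,\qquad \mu\le c_v.\tag{16}$$

Let $x^\circ$ be the filter (8) with the same $G$ and boundary values, driven by $\Lambda(Cx+v)$ in place of $Y$. Its prediction involves only states, stacked noises and gains at lower levels, so it satisfies (O).

Split the error as $\tilde x=g+r$, where $g=x-x^\circ$ and $r=x^\circ-\hat x$. Lemma 2 gives $\langle g_p\rangle\le\mathcal A\langle g_u\rangle+W$ and $\langle r_p\rangle\le\mathcal A\langle r_u\rangle$. The updates are

$$g_u=(I-GC)g_p-G(\Lambda v-2\varrho Cx),\qquad r_u=(I-GC)r_p-G(\zeta-\Lambda e).$$

Each contains only one possibly correlated pair, namely $(g_p,x)$ and $(r_p,e)$. The argument for (14), with $b_3$ and $b_4$ respectively, gives

$$\begin{aligned}\langle g_u\rangle&\le\mathcal U_K\big((1+b_3)(\mathcal A\langle g_u\rangle+W),\ 4(1+b_3^{-1})\varrho C\bar XC^{\mathrm T}\varrho+\Lambda R\Lambda\big),\\ \langle r_u\rangle&\le\mathcal U_K\big((1+b_4)\mathcal A\langle r_u\rangle,\ (1+b_4^{-1})\Lambda\delta\Lambda+V\big).\end{aligned}\tag{17}$$

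Let $M=\mu\langle g_u\rangle+\lambda\langle r_u\rangle$ in the interior and $M=P_u$ on the boundary. Since $\mu^{-1}+\lambda^{-1}=1$, inequality (1) gives $P_u\le M$. At every site,

$$\mu(1+b_3)\langle g_u\rangle+\lambda(1+b_4)\langle r_u\rangle\le c_pM.$$

In the interior this holds because $1+b_3$ and $1+b_4$ are at most $c_p$. On the boundary it follows from $r_u=0$ and (16).

Add the two lines of (17) with weights $\mu$ and $\lambda$. By linearity, (16) and $1+b_4^{-1}\le c_e$, we obtain $M\le\mathcal U_K(c_p(\mathcal AM+W),\Theta_\lambda)$. Lemma 1 gives $M\le\Xi_u^K$. ∎

*Remark 5.* If no crossover probability equals $1/2$, then $\Theta_\lambda$ is (10) with $\delta$ replaced by $\lambda\delta+(\lambda-1)c_e^{-1}\Lambda^{-1}V\Lambda^{-1}$. Taking $\delta$ from (7), we conclude that [6, Theorem 1] then holds for the model of Section II, for all tuning scalars, with only its triggering matrix changed. Without (O), the intermediate matrix $\Xi_p$ is not claimed to bound $P_p$.

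### E. Necessity of the corrections

In both examples, $N=0$, $n=1$, the boundary states are zero, and there are no bit flips or gain perturbations. The variables $w(z)$ are fair signs.

**Example 1 (the printed triggering matrix).** The matrix $\delta$ in [6, Eq. (12)] is diagonal with entries $(\sigma y^2+\check\xi/\varsigma)/\rho$. Between triggers, $\check\xi$ obeys (4) with $h$ replaced by $\sigma y^2$. This matrix is random and lacks the factor $m_z$ of (7).

Take $\wp=1$, $f_\iota=A_\iota=a_\iota=0$, $B_1=1$, $B_2=0$ and $m=216$. Let $C$ be a column of ones, and let the entries of $v$ be independent fair signs. Set $Z=L=\rho=\varsigma=2$, $\sigma=\alpha_\iota=1/2$, $\xi^0=100$ and $b_1=\dots=b_6=1$. Condition (O) holds because $\hat x_p=0$.

At every site, $|e|\le3$, $h\ge-18$ and $\xi\ge64$, so no refresh follows $(0,0)$. Reversing the signs of $w(1,0)$ and $v(1,1)$ reverses $x(1,1)$. It leaves $\hat x_u(1,1)$ unchanged, even if the gain uses the realized $y^2$. Thus $x(1,1)\perp\hat x_u(1,1)$, and $P_u(1,1)\ge1$.

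On the other hand, $\check\xi(1,1)=101$ and $y^2\le4$, so the printed $\delta$ gives $\Theta(1,1)\le108I$. Comparison with the gain $C^{\mathrm T}/m$ gives $\Xi_u^*(1,1)\le108/m=1/2$. The printed theorem therefore fails, whether its $\delta$ is used as it stands or replaced by its mean.

**Example 2 (the orthogonality condition).** Take $\wp=3$ and write $w_1=w(1,1)$, $w_2=w(1,2)$. Let $f_\iota(z,u)=A_\iota(z)u$ and $a_\iota=0$. Let all $A_\iota,B_\iota,C$ vanish except

$$A_1(2,1)=B_1(1,2)=B_2(1,1)=C(1,3)=C(2,1)=1,\quad B_2(1,2)=-1,\quad C(2,2)=3.$$

Then $x(1,3)=w_2$, $x(2,1)=w_1$ and $x(2,2)=w_1-w_2$.

For small $\varepsilon>0$, take $v=\pm\varepsilon$, $Z=7$ and $\Delta\le\varepsilon$. Set $b_4=1$ and $b_1=b_2^{-1}=b_3=b_5^{-1}=b_6=\varepsilon$. For the ETM, set $\alpha_1=10^{-2}$, $\alpha_2=\sigma=\rho^{-1}=\varsigma^{-1}=\varepsilon$ and $\xi^0=5\cdot10^5\varepsilon^{-2}$. Use the admissible field $\delta=\langle e\rangle$. The limits below, as $\varepsilon\to0$, are uniform over the outcomes.

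A refresh occurs when $e^2\ge\varepsilon^2(\xi+y^2)$. By (4), $\varepsilon^2\xi(l,k)\to5\cdot10^{5-2k}$ for $l\ge1$. Hence the first refresh after $(0,0)$ is at $(1,3)$, where the limiting threshold is $1/2$. The held value tends to $w_2$. It is kept through $(2,2)$, because the limiting squared errors are at most $49$ and the limiting thresholds are at least $50$.

In the limit, $c_p=2$ and $\Theta=2\delta$. At $(2,1)$ we get $\delta=2$, $\Xi_p^*=1$, $K^*=1/3$, $\Xi_u^*=4/3$ and $\hat x_u=w_2/3$. At $(2,2)$ we get $\delta=25$ and $\Xi_p^*=7/3$. The innovation there vanishes, so $\tilde x_u=w_1-4w_2/3$. Therefore

$$P_u(2,2)\to\frac{25}{9},\qquad \Xi_u^*(2,2)\to\frac{175}{69}<\frac{25}{9}.$$

For small $\varepsilon$ the bound fails, so (O) cannot be deleted from Theorem 1(a).

## V. Conclusion

The gains and covariance recursions of Chen and Wang have been derived from one block-diagonal inequality and one comparison lemma. With independent random sources, they hold unchanged under an admissible triggering bound and condition (O). Without (O), the filtering error bound holds once the triggering and coding terms are multiplied by an explicit constant. The smallest possible value of this constant has not been determined and is a topic for future work.
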